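\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Exact Convergence Constant of Sparse SAM:\\ A Moreau Envelope Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse SAM (SSAM) multiplies the perturbation of Sharpness-Aware Minimization (SAM) by a binary mask. Mi \emph{et al.} bound its average squared gradient by $(C+o(1))\log T/\sqrt T$, with $C=2(L\sigma^2\eta_0+LG\rho_0)$, for the learning rate $\eta_0/\sqrt t$ and the radius $\rho_0/\sqrt t$. We show that the exact worst-case constant is $L\sigma^2\eta_0/4$ for every mask rule, whether or not the gradient is bounded. This is half of what the descent lemma gives even for SGD. The constant is unchanged for all radii $\rho_t=o(t^{-1/4})$. At the critical scale $\rho_t\sim\varrho\,t^{-1/4}$ we find it in closed form for SAM and for SSAM with Fisher masks, over problems with independent stochastic gradients. The formula changes at $\varrho=\sigma\sqrt{2\eta_0/L}$, and the rate itself fails if $t^{1/4}\rho_t\to\infty$. Random masks of sparsity $s$ have a strictly smaller constant than SAM at the critical scale: to first order in $\varrho$, they multiply the cost of the radius by exactly $1-s$.
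\end{abstract}

\section{Introduction}

SAM~\cite{sam} updates the weights with a gradient evaluated after a short ascent step. Mi \emph{et al.}~\cite{ssam} restrict the ascent step to a subset of the coordinates. Their main theorem gives the resulting method, SSAM, the rate $O(\log T/\sqrt T)$ on smooth non-convex problems, and they obtain the same leading constant for SAM. That constant is still in use in the analysis of recent variants~\cite{capsam}.

The theorem needs a bound $G$ on the gradient and a radius $\rho_t\le G\eta_t/2$. Moreover, two equal upper bounds do not show that two methods perform equally well. This leaves a question:
\begin{center}
\emph{What do the noise, the radius and the mask really cost in the worst case?}
\end{center}

We answer it for the same iteration, learning rate and error measure. The leading term turns out to be governed by how far the loss can \emph{rise} during training. We bound this rise with a Moreau envelope whose parameter is tuned to the radius. We then construct problems that attain the bound. In these problems the noise carries the iterate part of the way up a sequence of hills, and the SAM perturbation carries it the rest of the way.

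We make three contributions.
\begin{itemize}
\item We prove an upper bound that holds for arbitrary masks, needs no gradient bound, and allows radii of order $t^{-1/4}$ in place of $t^{-1/2}$. On the schedule of~\cite{ssam} it divides the noise term by eight and removes the radius term.
\item We prove matching lower bounds. For $\rho_t=o(t^{-1/4})$ they match for every mask rule, already on finite training sets. For $\rho_t\sim\varrho t^{-1/4}$ they match at every $\varrho$ for SAM and for Fisher masks.
\item We separate sparse from dense perturbations. At the critical scale random masks are strictly better than SAM in the worst case, and we determine their constant up to a term of order $s(1-s)L^2\varrho^2$.
\end{itemize}

\section{Related Work}

We discuss convergence results for SAM, lower bounds for SGD, and the tools that we borrow.

\textbf{Convergence of SAM.}
Li and Giannakis~\cite{vasso} obtain $O(1/\sqrt T)$ when the learning rate and the radius are tuned to a known horizon. Oikonomou and Loizou~\cite{unified} give horizon-tuned bounds under a weaker noise condition. Si and Yun~\cite{siyun} show that a constant radius leaves an unavoidable error of order $L^2\rho^2$, and Adly and Le~\cite{adly} identify the exact error floor for a deterministic family. The stochastic upper bounds in these works rest on the descent lemma, as in Ghadimi and Lan~\cite{gl}. They do not determine the worst case of the horizon-free schedule of~\cite{ssam}. Our hard problems use the known fact that SAM can be attracted to critical points that repel gradient descent~\cite{kim,sde}.

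\textbf{Lower bounds for SGD.}
The closest construction is that of Drori and Shamir~\cite{ds}. They place the noise of each step on a new coordinate, where it raises the loss, and then modify the function away from the trajectory. We use both ideas. Their bounds are tight up to a constant factor and involve neither a perturbation nor a prescribed gradient bound. For convex problems, Grimmer and Shen~\cite{gs} compute the exact worst case of SGD, and the logarithmic cost of an unknown horizon is studied in~\cite{ks,lcw}.

\textbf{Envelopes and extensions.}
Davis and Drusvyatskiy~\cite{dd} introduced the Moreau envelope as a potential for stochastic methods on weakly convex functions. We apply it to a function that is already smooth, because it lowers the curvature seen by the noise. Lemma~\ref{lem:ext} is a Lipschitz version of the $C^{1,1}$ extension theorem~\cite{legruyer,thg}, proved by the envelope method of~\cite{alm}. Lemma~\ref{lem:drift} is a standard drift estimate in the manner of Hajek~\cite{hajek}.

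\section{Rethinking the Convergence Bound of SSAM}

We first fix notation and recall the known bound. We then explain informally where the exact constant comes from.

\subsection{Preliminary}

Let $f:\R^d\to\R$ be the loss. At step $t\ge1$ the method draws a sample loss $f_t$, with gradient $g_t=\nabla f_t$, and chooses a mask $m_t\in\{0,1\}^d$. It then performs
\begin{equation}\label{eq:ssam}
\epsilon_t=\rho_t\,\frac{g_t(w_t)}{\|g_t(w_t)\|}\odot m_t,\qquad
w_{t+1}=w_t-\eta_t\,g_t(w_t+\epsilon_t),\qquad \eta_t=\frac{\eta_0}{\sqrt t},
\end{equation}
with $0/0=0$. We write $\E_t$ for the expectation given the history before $f_t$ and $m_t$ are drawn.

A \emph{mask rule} may use the history, the current sample and further randomness, but not future samples. We assume that it is defined in arbitrarily large dimensions. Two kinds of rule receive special attention.
\begin{itemize}
\item A rule is \emph{fresh with density $p=1-s\in(0,1]$} if, given the history, $m_t$ is independent of $f_t$ and each entry equals $1$ with probability $p$. Random subsets, random $N{:}M$ patterns and random layers are examples when redrawn at each step. SAM is the case $p=1$.
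\item \emph{SSAM-F}~\cite{ssam} periodically selects the $(1-s)d$ coordinates of largest empirical Fisher information, where $s<1$. We break ties in favor of the smaller index.
\end{itemize}

The error measure is
\[
R_T=\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|^2 .
\]
For $\rho_t=\rho_0/\sqrt t$ and $\rho_0\le G\eta_0/2$, Theorem~2 of~\cite{ssam} states
\begin{equation}\label{eq:old}
R_T\le 2(L\sigma^2\eta_0+LG\rho_0)\frac{\log T}{\sqrt T}+O\Big(\frac1{\sqrt T}\Big).
\end{equation}

\subsection{Rethinking the Leading Term}

\textbf{Where does the logarithm come from?}
Noise can raise the loss by an amount of order $\sum_{t\le T}\eta_t^2\asymp\log T$. If this height is lost shortly before time $T$, each unit of it adds $1/\eta_T$ to the sum of squared gradients. The descent lemma allows a noise step of length $a$ to gain height $La^2/2$. That step ends on a slope, however, and SGD slides back. A step that starts and ends at zero gradient gains at most $La^2/4$.

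\textbf{What does the perturbation add?}
Near a hilltop, the ascent step of SAM crosses to the other side, so the update moves \emph{towards} the top. The noise then only needs to land close to the top, and the hill can be taller. The noise accumulated over one relaxation time has length of order $\sigma\sqrt{\eta_t/L}$. The effect therefore appears when $\rho_t$ is of order $t^{-1/4}$.

\section{Theoretical Analysis of Sparse SAM}

\subsection{Assumptions}

Fix $L,\sigma,\Delta,\eta_0>0$ and $G\in(0,\infty]$.

\begin{assumption}[Initial gap and gradient]\label{as:1}
$f(w_1)-\inf f\le\Delta$ and $\|\nabla f\|\le G$. The choice $G=\infty$ imposes no gradient bound.
\end{assumption}

\begin{assumption}[Variance]\label{as:2}
Each $f_t$ is independent of the history. For all $w$, we have $\E g_t(w)=\nabla f(w)$ and $\E\|g_t(w)-\nabla f(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:3}
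Each $g_t$, and hence $\nabla f$, is $L$-Lipschitz.
\end{assumption}

Smoothness of the sample gradients is also used in~\cite{ssam}, in the proofs of their Lemmas~2 and~4. As in~\cite{ds}, the law of the noise may depend on $t$.

For a given mask rule and given radii, let $W_T$ be the supremum of $R_T$ over all dimensions and all problems satisfying Assumptions~\ref{as:1}--\ref{as:3}. Put
\[
C^-=\liminf_{T\to\infty}\frac{\sqrt T\,W_T}{\log T},\qquad
C^+=\limsup_{T\to\infty}\frac{\sqrt T\,W_T}{\log T}.
\]
Throughout, the radii are deterministic and satisfy
\[
\rho_t\to0,\qquad t^{1/4}\rho_t\to\varrho\in[0,\infty].
\]
The schedule of~\cite{ssam} has $\varrho=0$. With $A=L\sigma^2\eta_0$, define
\begin{equation}\label{eq:K}
K(r)=\inf_{0<\kappa<1}\Big\{\frac{A}{2(1+\kappa)}+\frac{r^2}{4(1-\kappa)}\Big\}
=\begin{cases}
\big(\sqrt{2A}+r\big)^2/8, & 0\le r\le\sqrt{2A},\\[2pt]
A/2+r^2/4, & r\ge\sqrt{2A},
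\end{cases}
\end{equation}
and $K(\infty)=\infty$. For $0<r<\sqrt{2A}$ the minimizer solves $(1+\kappa)/(1-\kappa)=\sqrt{2A}/r$. In the other cases the infimum is approached at an endpoint.

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Let $\varrho<\infty$. Every mask rule satisfies $C^+\le K(L\varrho)$. A fresh rule with density $p$ satisfies
\[
C^+\le\min\Big\{K(\sqrt p\,L\varrho),\ K(pL\varrho)+\tfrac34\,p(1-p)L^2\varrho^2\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
The following hold for every $G\in(0,\infty]$ and $\varrho\in[0,\infty]$.
\begin{enumerate}
\item[(i)] Every mask rule satisfies $C^-\ge L\sigma^2\eta_0/4$. This remains true if $W_T$ is restricted to finite training sets sampled uniformly with replacement.
\item[(ii)] A fresh rule with density $p$ satisfies $C^-\ge K(pL\varrho)$, and SSAM-F satisfies $C^-\ge K(L\varrho)$.
\end{enumerate}
\end{theorem}

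Since $K$ is strictly increasing and $K(0)=A/4$, the two theorems give the following.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $\rho_t=o(t^{-1/4})$, then for every mask rule
\[
W_T=\Big(\frac{L\sigma^2\eta_0}{4}+o(1)\Big)\frac{\log T}{\sqrt T}.
\]
\item[(b)] For SAM, and for SSAM-F at any sparsity, $C^-=C^+=K(L\varrho)$.
\item[(c)] For a fresh rule with sparsity $s\in(0,1)$ and $0<\varrho<\infty$, we have $C^+<K(L\varrho)$. As $\varrho\to0$,
\[
C^\pm=\frac A4+(1-s)\frac{\sqrt{2A}}4\,L\varrho+O(L^2\varrho^2).
\]
\item[(d)] For fresh rules and for SSAM-F, $W_T=O(\log T/\sqrt T)$ if and only if $\varrho<\infty$.
\end{enumerate}
\end{corollary}

Both theorems are proved in Appendix~\ref{app}.

\section{Comparison with Earlier Bounds}

Table~\ref{tab} lists the leading constants. Its second row is the result of our proof at $\kappa=0$, where the envelope is $f$ itself and the argument is the usual descent lemma. Theorem~\ref{thm:upper} improves on that row exactly when $\varrho<\sigma\sqrt{2\eta_0/L}$. For larger $\varrho$, Theorem~\ref{thm:lower} shows that the row cannot be improved for SAM.

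\begin{table}[ht]
\centering
\caption{Coefficient of $\log T/\sqrt T$, with $A=L\sigma^2\eta_0$ and $r=L\varrho$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & $\rho_t=\rho_0t^{-1/2}$ & $\rho_t=\varrho t^{-1/4}$\\
\midrule
Mi \emph{et al.}~\cite{ssam}, upper bound & $2A+2LG\rho_0$ & not covered\\
Descent lemma, upper bound & $A/2$ & $A/2+r^2/4$\\
\midrule
SAM and SSAM-F & exactly $A/4$ & exactly $K(r)$\\
Fresh masks of density $p$ & exactly $A/4$ & $K(pr)+\big[0,\tfrac34p(1-p)r^2\big]$\\
\bottomrule
\end{tabular}
\end{table}

On the schedule of~\cite{ssam}, SAM and SSAM thus have asymptotically equal worst cases. At the critical scale the mask matters. A fresh mask shortens the perturbation by the factor $\sqrt p$ in root mean square, but it reduces the first-order cost by the smaller factor $p$.

\section{Conclusion}

We have replaced the convergence bound~\eqref{eq:old} by an asymptotic equality. The equality needs no gradient bound and holds for all masks and all radii $o(t^{-1/4})$. At the largest radii that preserve the rate, the constant of SAM and SSAM-F is given by~\eqref{eq:K}, and random sparse perturbations lower it.

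\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\tilde g_t=g_t(w_t+\epsilon_t)$. Fix $\kappa\in(0,1)$ and define
\[
M(w)=\min_v\Big\{f(v)+\frac{L}{2\kappa}\|v-w\|^2\Big\}.
\]
The objective is strongly convex, so it has a unique minimizer $v(w)$. Set
\[
u(w)=\nabla f(v(w))=\frac L\kappa\,(w-v(w)).
\]

\begin{lemma}\label{lem:env}
For all $w$ and $h$,
\begin{gather}
f(w)-\frac{\kappa\|\nabla f(w)\|^2}{2L(1-\kappa)}\le M(w)\le f(w),\label{eq:env1}\\
M(w+h)\le M(w)+\langle u(w),h\rangle+\frac{L}{2(1+\kappa)}\|h\|^2.\label{eq:env2}
\end{gather}
\end{lemma}

\begin{proof}
The choice $v=w$ gives $M\le f$. For the lower bound, insert $f(v)\ge f(w)+\langle\nabla f(w),v-w\rangle-\frac L2\|v-w\|^2$ and minimize over $v$.

For~\eqref{eq:env2}, use the point $v(w)+h/(1+\kappa)$ in the definition of $M(w+h)$. The first term increases by at most $\frac{\langle u,h\rangle}{1+\kappa}+\frac{L\|h\|^2}{2(1+\kappa)^2}$. The second increases by exactly $\kappa$ times this quantity.
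\end{proof}

\begin{lemma}\label{lem:bias}
Every mask rule satisfies $-\langle u(w_t),\E_t\tilde g_t\rangle\le\beta L^2\rho_t^2$ with $\beta=\frac1{4(1-\kappa)}$. For a fresh rule with density $p$ one may take either
\[
\beta=\frac{p}{4(1-\kappa)}\qquad\text{or}\qquad\beta=\frac{p^2}{4(1-\kappa)}+\frac34\,p(1-p).
\]
\end{lemma}

\begin{proof}
Let $v=v(w_t)$, $u=u(w_t)$, $U=\|u\|$ and $\ell=L\rho_t$. We may assume $U>0$. The point $v$ is determined by the history, so $\E_tg_t(v)=u$. Also
\[
\|\tilde g_t-g_t(v)\|\le L\|w_t+\epsilon_t-v\|=\|\kappa u+L\epsilon_t\|.
\]
Therefore
\begin{equation}\label{eq:bias}
-\langle u,\E_t\tilde g_t\rangle\le-U^2+U\,\E_t\|\kappa u+L\epsilon_t\|.
\end{equation}
The right side is at most $-(1-\kappa)U^2+\ell U\le\ell^2/(4(1-\kappa))$.

A fresh rule has $\E_t\|\epsilon_t\|^2\le p\rho_t^2$ and $\|\E_t\epsilon_t\|\le p\rho_t$. The first fact lets us replace $\ell$ by $\sqrt p\,\ell$, which gives the second value of $\beta$. For $\kappa\le2/3$ the third value is at least the second. For $\kappa>2/3$, both facts give
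\[
\E_t\|\kappa u+L\epsilon_t\|\le\sqrt{(\kappa U+p\ell)^2+p(1-p)\ell^2}\le\kappa U+p\ell+\frac{p(1-p)\ell^2}{2\kappa U}.
\]
Insert this in~\eqref{eq:bias} and maximize over $U$.
\end{proof}

Put $D_t=\E f(w_t)-\inf f$ and $\gamma_t^2=\E\|\nabla f(w_t)\|^2$, and fix $\theta\in(0,1/4)$. In the rest of this subsection, constants $C$ and terms $o(1)$ depend only on $L,\sigma,\Delta,\eta_0,\kappa,\theta$ and the radii. In particular, they are uniform over problems.

\begin{proposition}\label{prop:upper}
Let $\beta$ be as in Lemma~\ref{lem:bias}, and let $k=\frac{(1+\theta)A}{2(1+\kappa)}+\beta L^2\varrho^2$. Then
\[
D_t\le(\eta_0k+o(1))\log t,\qquad R_T\le\frac{k+o(1)}{1-2\theta}\,\frac{\log T}{\sqrt T}.
\]
\end{proposition}

\begin{proof}
\emph{A rough bound.} Assumptions~\ref{as:2} and~\ref{as:3} give
\begin{equation}\label{eq:mom}
\|\E_t\tilde g_t-\nabla f(w_t)\|\le L\rho_t,\qquad(\E\|\tilde g_t\|^2)^{1/2}\le\gamma_t+\sigma+L\rho_t .
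\end{equation}
By the descent lemma and Young's inequality,
\[
D_{t+1}\le D_t-(1-\theta)\eta_t\gamma_t^2+\frac{\eta_tL^2\rho_t^2}{4\theta}+\frac{3L\eta_t^2}2\big(\gamma_t^2+\sigma^2+L^2\rho_t^2\big).
\]
Since $\gamma_t^2\le2LD_t$, the quantities $D_t$, $D_{t+1}$ and $\gamma_t$ are at most $C$ during the finitely many steps with $3L\eta_t/2>\theta$. Moreover $\eta_t\rho_t^2\le C/t$. Hence, for all $t\ge1$,
\begin{equation}\label{eq:rough}
D_{t+1}\le D_t-(1-2\theta)\eta_t\gamma_t^2+C/t.
\end{equation}
Summation gives $\sum_{j\le t}\eta_j\gamma_j^2\le C\log(2t)$. Splitting into dyadic blocks, we deduce $\sum_{j\ge1}\eta_j^2\gamma_j^2\le C$. We also deduce that every interval $[t/2,t]$ contains an index $j$ with $\gamma_j^2\le C\log(2t)/\sqrt t\le C$.

\emph{The height of the loss.} By~\eqref{eq:env2}, Lemma~\ref{lem:bias} and~\eqref{eq:mom},
\[
\E M(w_{t+1})\le\E M(w_t)+\beta L^2\eta_t\rho_t^2+\frac{L\eta_t^2}{2(1+\kappa)}\big((1+\theta)\sigma^2+C\gamma_t^2+C\rho_t^2\big).
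\]
The terms $\eta_t^2\gamma_t^2$ and $\eta_t^2\rho_t^2$ have bounded sums. Hence $\E M(w_t)-\inf f\le(\eta_0k+o(1))\log t$. Choose $j\in[t/2,t]$ with $\gamma_j^2\le C$. Then~\eqref{eq:rough} and~\eqref{eq:env1} give
\[
D_t\le D_j+C\le\E M(w_j)-\inf f+C\le(\eta_0k+o(1))\log t.
\]

\emph{The gradient sum.} Divide~\eqref{eq:rough} by $\eta_t$ and sum by parts. Since $D_t\ge0$ and $1/\eta_t$ is increasing,
\[
(1-2\theta)\sum_{t\le T}\gamma_t^2\le\frac{\max_{t\le T}D_t}{\eta_T}+C\sqrt T\le(k+o(1))\sqrt T\log T.\qedhere
\]
\end{proof}

Let $T\to\infty$, then $\theta\to0$, and take the infimum over $\kappa$. By~\eqref{eq:K}, the three values of $\beta$ give the three bounds of Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We start with two general lemmas. The first will let us meet any prescribed gradient bound.

\begin{lemma}\label{lem:ext}
Let $c>0$. Let $(w_i,a_i,n_i)$ be a nonempty family in $\R^d\times\R\times\R^d$ with $\|n_i\|\le c$. Suppose that for all $i,j$,
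\begin{align}
a_i-a_j+\tfrac12(\|n_i\|^2+\|n_j\|^2)&\le\tfrac14\|w_i-w_j+n_i+n_j\|^2,\label{eq:ea}\\
a_i-a_j&\le c\|w_i-w_j\|+4c^2.\label{eq:eb}
\end{align}
Then some $1$-smooth, $4c$-Lipschitz function $F$ has $F(w_i)=a_i$ and $\nabla F(w_i)=n_i$ for all $i$. Condition~\eqref{eq:ea} holds whenever the data are values and gradients of a $1$-smooth function.
\end{lemma}

\begin{proof}
Let $\chi(z)=\|z\|^2/2$ for $\|z\|\le4c$, and $\chi(z)=4c\|z\|-8c^2$ otherwise. Define
\[
P_i(w)=a_i+\tfrac12\|n_i\|^2-\tfrac12\|w-w_i-n_i\|^2,\qquad
U_j(w)=a_j-\tfrac12\|n_j\|^2+\chi(w-w_j+n_j).
\]
Put $\ell=\|w_i-w_j+n_i+n_j\|$. The minimum over $w$ of $\chi(w-w_j+n_j)+\frac12\|w-w_i-n_i\|^2$ is $\ell^2/4$ if $\ell\le8c$, and $4c\ell-16c^2$ otherwise. In the first case~\eqref{eq:ea} gives $P_i\le U_j$. In the second case~\eqref{eq:eb} bounds the left side of~\eqref{eq:ea} by $c\ell+7c^2\le4c\ell-16c^2$, so again $P_i\le U_j$.

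The function $U=\inf_jU_j$ is $4c$-Lipschitz, and $U-\frac12\|\cdot\|^2$ is concave. Call $V$ admissible if $V\le U$ and $V+\frac12\|\cdot\|^2$ is convex. Every $P_i$ is admissible, and so is the supremum $F$ of all admissible functions. For each $h$, the functions
\[
F(\cdot+h)-4c\|h\|\qquad\text{and}\qquad\tfrac12\big(F(\cdot+h)+F(\cdot-h)-\|h\|^2\big)
\]
are admissible, hence at most $F$. Thus $F$ is $4c$-Lipschitz and $F-\frac12\|\cdot\|^2$ is concave. Since $F+\frac12\|\cdot\|^2$ is convex, $F$ is $1$-smooth. Finally $P_i\le F\le U_i$ and $P_i(w_i)=U_i(w_i)=a_i$. Hence $F(w_i)=a_i$ and $\nabla F(w_i)=\nabla P_i(w_i)=n_i$.

A $1$-smooth function with these data lies between $P_i$ and $a_j-\frac12\|n_j\|^2+\frac12\|\cdot-w_j+n_j\|^2$. Comparing the two at the midpoint of $w_i+n_i$ and $w_j-n_j$ gives~\eqref{eq:ea}.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $(X_t)_{t\ge j}$ and $(\alpha_t)_{t\ge j}$ be adapted, let $\tau\ge j$ be a stopping time, and let $\lambda\in(0,1]$ and $\alpha>0$ be constants. Suppose that for $j\le t<\tau$,
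\[
|X_{t+1}-X_t|\le\alpha_t\le\alpha,\qquad\E_t[X_{t+1}-X_t]\le-\lambda\alpha_t.
\]
Then $\Pr(\sup_{j\le t\le\tau}X_t-X_j\ge a)\le e^{-\lambda a/\alpha}$ for $a>0$.
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda(X_{t\wedge\tau}-X_j)/\alpha)$ is a supermartingale. Apply the maximal inequality.
\end{proof}

\paragraph{Parameters.}
Dividing the losses by $L$ and multiplying $\eta_0$ by $L$ leaves the iterates unchanged. It divides $R_T$ and all the claimed constants by $L^2$. We therefore take $L=1$, so that $A=\sigma^2\eta_0$. We treat two cases together.
\begin{itemize}
\item \emph{Case I.} The mask rule is arbitrary, and $r_1=r_2=0$.
\item \emph{Case II.} The rule is fresh with density $p$. The numbers $r_1,r_2,r>0$ satisfy $r_1^2<2A$ and $r_1^2+r_2^2<r^2<p^2\varrho^2$.
\end{itemize}
Put $\mu=r_1/\sqrt{2A}<1$ and $k=K(r_1)+r_2^2/4$. Note that $K(r_1)=A(1+\mu)^2/4$.

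Fix $\theta\in(0,1/4)$, then a small $\delta>0$, then a small $c>0$, and let $t_0=\lceil\log T\rceil$. Constants may depend on these fixed parameters. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly over $t_0\le t\le T$.

\paragraph{The problem.}
The variables are $x=(x^j)_{t_0\le j\le T}$, $z=(z^j)_{t_0\le j\le T}$, and two scalars $q,y$. Superscripts denote coordinates and subscripts denote time. Unused coordinates may be appended to reach a dimension in which the mask rule is defined. The loss has three parts.

\emph{Hills.} Let $b_j=(1+\mu)\sigma\eta_j/\delta$. Let $h_j$ vanish on $(-\infty,0]$ and satisfy $h_j'(a)=\min\{a,b_j-a\}$ for $a\ge0$. Thus $h_j(a)=b_j^2/4-(b_j-a)^2/2$ for $a\ge b_j/2$. The function $H(x)=\sum_jh_j(x^j)$ is $1$-smooth.

\emph{A ramp.} Let $q_t^*=2\eta_0r_2\max\{t,t_0\}^{1/4}$. Let $\phi$ vanish on $(-\infty,q_1^*]$ and satisfy
\[
\phi'(q)=\eta_0r_2^2\min\{1,q-q_1^*\}/q\qquad(q>q_1^*).
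\]
Both $\sup\phi'$ and the Lipschitz constant of $\phi'$ are $o(1)$. In Case~I, $\phi=0$.

\emph{A clock followed by a slope.} Let $\bar y(t)=(6c\eta_0\sqrt t)^{1/3}$ and $Y=\bar y((1-\theta)T)$. Define
\[
\psi_0(y)=c\arctan y,\qquad\psi_1(y)=c\int_{-\infty}^y\min\{1,(a-Y)_+\}\,da.
\]

We now make the sum of these parts Lipschitz and bounded below. The function
\[
\Lambda(y)=6\eta_0K(r_1)\log\max\{1,y/\bar y(t_0)\}
\]
is $c$-Lipschitz for large $T$. The values and gradients of $(x,y)\mapsto H(x)$ therefore satisfy the hypotheses of Lemma~\ref{lem:ext} on
\[
S=\{(x,y):\ \|\nabla H(x)\|\le c,\ |H(x)-\Lambda(y)|\le2c^2\}.
\]
Let $F(x,y)$ be the resulting function. Choose $\Theta\in C^2(\R)$ with $\Theta(a)=a$ for $a\ge-\Delta/2$, and with $\Theta\ge-\Delta$, $0\le\Theta'\le1$ and $|\Theta''|\le4/\Delta$. Set
\[
f=\Theta\big(F(x,y)+\phi(q)-\psi_0(y)-\psi_1(y)\big).
\]
The starting point is $x=z=0$, $y=0$, $q=q_1^*$.

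Let $\zeta_t$ equal $1/\delta$ with probability $\delta^2$, equal $-1$ with probability $\delta$, and equal $0$ otherwise. Let $\omega_t$ be a uniform sign. All these variables are independent. Put $B_t=\mathbf 1\{\zeta_t=1/\delta\}$. The sample loss is $f_t=f+\nu_t$, where $\nu_t=0$ for $t<t_0$ and otherwise
\[
\nu_t=-\sigma\zeta_tx^t+\Big(\frac{B_t}{\delta^2}-1\Big)\big(\phi(q)-\psi_1(y)\big)+\omega_tc^2\sin\frac{z^t}c\,\sin\frac{q_t^*-q}c .
\]

\begin{lemma}\label{lem:adm}
For small enough $\delta$ and $c$, and large $T$, this problem satisfies Assumptions~\ref{as:1}--\ref{as:3} with smoothness $1+\theta$, noise level $(1+\theta)\sigma$, and the given $\Delta$ and $G$.
\end{lemma}

\begin{proof}
We have $f(w_1)=0$, $f\ge-\Delta$ and $\|\nabla f\|\le7c\le G$. The function $\nu_t$ has mean zero, and
\[
(\E\|\nabla\nu_t\|^2)^{1/2}\le\sigma\sqrt{1+\delta}+2c/\delta+c .
\]
Almost everywhere, the Hessian of $f_t$ is a sum of three matrices. The first is $\Theta'\nabla^2F$, which has norm at most $1$ and acts on $(x,y)$. The second is the Hessian of the product of sines, which acts on $(z^t,q)$. Its eigenvalues have the form $\pm\sin a\sin b\pm\cos a\cos b$, so its norm is at most $1$. The remainder has norm $O(c/\delta^2+c^2/\Delta)$, with an absolute implied constant. The first two matrices act on disjoint coordinates, and the claim follows.
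\end{proof}

\paragraph{The model run.}
We first study the iteration~\eqref{eq:ssam}, with the same samples and masks, for the losses $H+\phi-\psi_0-\psi_1+\nu_t$. We call this the model run. We will see that with high probability it agrees with the actual run for as long as needed.

Let $\mathcal E$ be the event that, for all $t\le T$,
\begin{equation}\label{eq:event}
\Big|\sum_{t_0\le j<t}\eta_j\Big(\frac{B_j}{\delta^2}-1\Big)\Big|\le(\log T)^{3/4},\qquad
\Big|\sum_{t_0\le j<t}(B_j-\delta^2)b_j^2\Big|\le t_0^{-1/4}.
\end{equation}
The two sums have variances $O(\log T)$ and $O(1/t_0)$. Kolmogorov's inequality gives $\Pr(\mathcal E)=1-o(1)$.

Let $T_1$ be the first time with $y_t\ge Y+2$, and put
\[
T_2=T_1+\big\lfloor(1-\theta)k\,c^{-2}\sqrt T\log T\big\rfloor.
\]

\begin{lemma}\label{lem:clock}
In the model run, for any masks, both $T_1$ and the first time with $y_t>Y$ equal $(1-\theta+o(1))T$. We have $y_t\asymp t^{1/6}$ whenever $t\ge t_0$ and $y_t\le2Y$. On $\mathcal E$, for $t_0\le t\le T_2$,
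\[
y_t=(1+o(1))\bar y(t),\qquad\psi_1(y_t)\le\big(\sqrt{1-\theta}+o(1)\big)\eta_0k\log T .
\]
\end{lemma}

\begin{proof}
For some $\tilde y_t\in[y_t-\rho_t,y_t]$,
\[
y_{t+1}=y_t+\eta_t\Big(\frac{c}{1+\tilde y_t^2}+\frac{B_t}{\delta^2}\psi_1'(\tilde y_t)\Big),
\]
where the last term is absent before $t_0$. Let $J(y)=y+y^3/3$, and recall that $\log(1+y^2)$ is $1$-Lipschitz. While $y_t\le Y$, we get
\[
J(y_{t+1})-J(y_t)=c\eta_t\exp\big(O(\rho_t+\eta_t)\big).
\]
The corresponding lower bound holds at all times. Summation gives $y_t\ge(1-o(1))\bar y(t)$ for $t\ge t_0$, with asymptotic equality until $y_t$ exceeds $Y$. This proves the first two statements.

From time $T_1$ on, each increment of $y$ equals $\eta_t(cB_t/\delta^2+O(T^{-1/3}))$. Also $y_{T_1}\le Y+3$, and
\[
\sum_{T_1\le t<T_2}\eta_t=\big(\sqrt{1-\theta}+o(1)\big)\eta_0k\,c^{-2}\log T.
\]
By~\eqref{eq:event}, $c(y_{T_2}-Y)\le(\sqrt{1-\theta}+o(1))\eta_0k\log T$. Since $\psi_1(y)\le c(y-Y)_+$ and $\log T=o(Y)$, the last two statements follow.
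\end{proof}

The next lemma is the main step. It says that the perturbation holds the iterate near the hilltops and pulls it up the ramp. Put
\[
d_t=\nabla H(x_t),\qquad e_t=q_t^*-q_t.
\]

\begin{lemma}\label{lem:trap}
With probability $1-o(1)$, the following hold in the model run for all $t\in[t_0,T]$ with $y_t\le2Y$.
\begin{enumerate}
\item[(a)] $\|d_t\|^2+e_t^2=O(t^{-1/2})$.
\item[(b)] If $j<t$ and $B_j=1$, then $x_t^j\in[b_j/2,b_j]$. All other coordinates satisfy $x_t^j\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{New coordinates.} The coordinates $x^t$ and $z^t$ are zero until step $t$. If $B_t=1$, the sample gradient in $x^t$ is $-\sigma/\delta$. The perturbed coordinate is then nonpositive, where $h_t'=0$. So $x^t$ moves to $\sigma\eta_t/\delta\in(b_t/2,b_t]$, and
\begin{equation}\label{eq:new}
d_{t+1}^t=\mu\sigma\eta_t/\delta .
\end{equation}
If $\zeta_t=-1$, the gradient in $x^t$ at the perturbed point is at least $\sigma-\rho_t>0$, so $x^t$ becomes negative. If $\zeta_t=0$, it stays at zero. In these two cases it never moves again.

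In Case~I we have $\mu=0$ and $\phi=0$. Then $d_t=0$ and $e_t=0$ at all times, whatever the masks, and the lemma follows.

\emph{The recursion in Case II.} Let
\[
Z_t=\sqrt t\,(\|d_t\|^2+e_t^2),\qquad Q_t=p\,t^{1/4}\rho_t.
\]
Then $Z_{t_0}=0$, and $Q_t\ge r$ for $t\ge t_0$ when $T$ is large. Let $\tau$ be the first time at which $Z_t>r^2/4$, or (b) fails, or $y_t>2Y$, or $t=T$. All estimates below are for $t_0\le t<\tau$.

Call a step quiet if $\zeta_t=0$. This has probability $\pi_0=1-\delta-\delta^2$. On a quiet step the sample gradient has norm
\[
N_t=\big(\|d_t\|^2+c^2\sin^2(e_t/c)+\psi_0'(y_t)^2\big)^{1/2},
\]
which is determined by the history. Lemma~\ref{lem:clock} gives $\psi_0'(y_t)\asymp t^{-1/3}$. Hence
\begin{equation}\label{eq:N}
\sqrt t\,N_t^2=Z_t+o(1),\qquad\|d_t\|^2+e_t^2\le2N_t^2,\qquad\eta_t\rho_t/N_t=O(t^{-1/6}).
\end{equation}
Write $m_t^j$ and $m_t^z$ for the mask entries of $x^j$ and $z^t$. On a quiet step, $x^j$ is perturbed by $\rho_tm_t^jd_t^j/N_t\ge0$, $z^t$ is perturbed by $\rho_tm_t^z\omega_tc\sin(e_t/c)/N_t$, and $q$ is not perturbed. Since $h_j'(a)=b_j-a$ on $[b_j/2,\infty)$, we obtain
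\begin{align}
d_{t+1}^j&=d_t^j\Big(1+\eta_t-\frac{\eta_t\rho_tm_t^j}{N_t}\Big)\qquad(j<t),\label{eq:d}\\
e_{t+1}&=e_t\Big(1-(1+o(1))\frac{\eta_t\rho_tm_t^z}{N_t}\Big)+\iota_t.\label{eq:e}
\end{align}
Here $\iota_t=q_{t+1}^*-q_t^*+\eta_tB_t\phi'(\tilde q_t)/\delta^2$, and $\tilde q_t$ is the perturbed value of $q$.

On the other steps the sample gradient has norm at least $\sigma$. Then~\eqref{eq:d} and~\eqref{eq:e} hold with the terms containing $N_t$ replaced by $O(\eta_t\rho_t)=o(\eta_t)$. In all cases $\tilde q_t=q_t^*+o(1)$, so
\begin{equation}\label{eq:iota}
0\le\iota_t=O(\eta_tt^{-1/4}),\qquad\E_t\iota_t\le(r_2+o(1))\eta_tt^{-1/4}.
\end{equation}

\emph{The bound on $Z_t$.} Square~\eqref{eq:new}, \eqref{eq:d} and~\eqref{eq:e}, and add. Using~\eqref{eq:N} and~\eqref{eq:iota}, we get
\[
|Z_{t+1}-Z_t|\le C\eta_tQ_t=O(t^{-1/4}).
\]
The squared increments in~\eqref{eq:d} and~\eqref{eq:e}, and the change of the factor $\sqrt t$, contribute only $o(\eta_tQ_t)$. The new coordinate contributes $\sqrt t\,\mu^2\sigma^2\eta_t^2=\eta_tr_1^2/2$ in conditional mean. Put $\hat e=t^{1/4}|e_t|$. Since the masks are fresh, on $\{Z_t\ge r^2/8\}$ we have
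\begin{align*}
\frac{\E_t[Z_{t+1}-Z_t]}{\eta_t}
&\le2(Z_t-\hat e^2)-2\pi_0Q_t\sqrt{Z_t}+2r_2\hat e+\frac{r_1^2}2+o(Q_t)\\
&\le2Z_t-2\pi_0Q_t\sqrt{Z_t}+\frac{r_1^2+r_2^2}2+o(Q_t).
\end{align*}
At $Z_t=r^2/4$ and $Q_t=r$, the main part equals $\frac12\big(r_1^2+r_2^2-(2\pi_0-1)r^2\big)$. This is negative for small $\delta$. The main part also decreases linearly in $Q_t$. Hence there are constants $a\in(0,r^2/8)$ and $\lambda>0$ such that
\[
\E_t[Z_{t+1}-Z_t]\le-\lambda\eta_tQ_t\qquad\text{whenever }Z_t\in[r^2/4-a,\ r^2/4].
\]
To exceed $r^2/4$, the process must enter this interval at some time $j\ge t_0$ and then rise by at least $a/2$ without falling out of it. By Lemma~\ref{lem:drift} and a union bound, this has probability at most $\sum_{j\ge t_0}\exp(-\Omega(j^{1/4}))=o(1)$.

\emph{Each coordinate stays on its hilltop.} The multipliers in~\eqref{eq:d} are $1+o(1)$. So a coordinate with $B_j=1$ keeps $d^j=b_j-x^j>0$. It can violate (b) only if $X_t=\log(b_j-x_t^j)$ rises above $X_{j+1}$ by $\log\frac{1+\mu}{2\mu}>0$.

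By~\eqref{eq:N}, $p\rho_t/N_t\ge2-o(1)$. With $\pi_0\ge3/4$, it follows that
\[
|X_{t+1}-X_t|\le\frac{C\eta_t\rho_t}{N_t}=O(j^{-1/6}),\qquad
\E_t[X_{t+1}-X_t]\le\eta_t\Big(1+o(1)-\frac{\pi_0p\rho_t}{N_t}\Big)\le-\frac{p\,\eta_t\rho_t}{8N_t}.
\]
Lemma~\ref{lem:drift} bounds the total probability of such a rise by $\sum_{j\ge t_0}\exp(-\Omega(j^{1/6}))=o(1)$.
\end{proof}

\begin{proposition}\label{prop:lower}
In Cases I and II, the problem above has
\[
R_T\ge(1-\theta-o(1))\,k\,\frac{\log T}{\sqrt T}.
\]
\end{proposition}

\begin{proof}
Work on the intersection of $\mathcal E$ with the event of Lemma~\ref{lem:trap}. By Lemma~\ref{lem:clock}, $T_2\le T$ and $y_{T_2}\le2Y$ for large $T$. Since $\delta^2b_j^2/4=\eta_0K(r_1)/j$, the model run satisfies, for $t_0\le t\le T_2$,
\begin{align*}
H(x_t)&=\sum_{t_0\le j<t}\frac{B_jb_j^2}4-\frac{\|d_t\|^2}2=\eta_0K(r_1)\log\frac t{t_0}+o(1)=\Lambda(y_t)+o(1),\\
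\phi(q_t)&=\frac{\eta_0r_2^2}4\log\frac t{t_0}+o(1).
\end{align*}
Also $\|\nabla H(x_t)\|=o(1)$. These estimates persist at the perturbed points because $\rho_t=o(1)$. Before $t_0$, both kinds of point have $x=0$ and $\Lambda(y)=o(1)$. Thus $(x,y)\in S$ at every point queried up to time $T_2$.

Next, $H+\phi-\psi_0-\psi_1\ge-\Delta/2$ at all these points. Indeed, $\psi_0\le\Delta/4$ for small $c$, and $H+\phi\ge-o(1)$. The term $\psi_1$ vanishes until time $(1-\theta+o(1))T$. After that time $H+\phi=(1-o(1))\eta_0k\log T$, which exceeds $\psi_1$ by Lemma~\ref{lem:clock}.

At all queried points, therefore, $F$ has the value and gradient of $H$, and $\Theta$ acts as the identity. By induction, the actual run equals the model run up to time $T_2$. For $T_1\le t<T_2$ we have $|\partial_yf(w_t)|\ge c$. With probability $1-o(1)$ we conclude that
\[
\sum_{t\le T}\|\nabla f(w_t)\|^2\ge c^2(T_2-T_1)=(1-\theta-o(1))\,k\sqrt T\log T.\qedhere
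\]
\end{proof}

\paragraph{Completing part (ii).}
Given $L$ and $\sigma$, carry out the construction for $L/(1+\theta)$ and $\sigma/(1+\theta)$. By Lemma~\ref{lem:adm} it gives an admissible problem for $L$ and $\sigma$. In the normalization $L=1$, formula~\eqref{eq:K} shows that $k=K(r_1)+r_2^2/4$ tends to $K(p\varrho)$ as
\[
r_1\to\min\{p\varrho,\sqrt{2A}\},\qquad r_1^2+r_2^2\to p^2\varrho^2.
\]
Apply Proposition~\ref{prop:lower}, take these limits, and let $\theta\to0$. Continuity of $K$ in $A$ and $r$ gives $C^-\ge K(pL\varrho)$ for $\varrho\in(0,\infty]$. Case~I covers $\varrho=0$.

For SSAM-F, take the problem for $p=1$. Append unused coordinates until $(1-s)d$ is at least the number of used ones. The unused coordinates have zero Fisher information and the largest indices. Every refreshed mask therefore contains all used coordinates, and the method coincides with SAM from its first refresh on. The proof above allows arbitrary masks before $t_0$, so $C^-\ge K(L\varrho)$.

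\paragraph{Completing part (i).}
Case~I gives $C^-\ge A/4$ for every mask rule. It remains to obtain this value on a finite training set. Keep the normalization $L=1$ and the objects $t_0,\psi_0,\psi_1,\Lambda,\Theta$ of Case~I. Drop $q$ and $z$, and take $x\in\R^n$ with $n=T^3$.

For $t\le T+1$, let $\mathcal P_t$ be the set of $x$ whose positive part is a permutation of
\[
(\sigma\eta_1,\dots,\sigma\eta_{t-1},0,\dots,0),
\]
and let $H_t=\frac{\sigma^2}4\sum_{t_0\le j<t}\eta_j^2$. Suppose $x\in\mathcal P_t$ and $x'\in\mathcal P_{t'}$ with $t'<t$. At least $t-t'$ coordinates are positive in $x$ and nonpositive in $x'$. Since $\eta_j$ decreases,
\[
\|x-x'\|^2\ge\sigma^2\sum_{t'\le j<t}\eta_j^2\ge4(H_t-H_{t'}).
\]
Lemma~\ref{lem:ext} therefore provides a function $F$ with value $H_t$ and gradient zero at every $(x,y)$ such that $x\in\mathcal P_t$ and $|H_t-\Lambda(y)|\le2c^2$. With $\bar x=\frac1n\sum_ix^i$, define the loss and the $n$ training losses by
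\[
f=\Theta(F-\psi_0-\psi_1-\sigma\bar x),\qquad f^{(i)}=f-\sigma(x^i-\bar x).
\]
The training losses average to $f$ and have gradient variance at most $\sigma^2$. The other assumptions hold as in Lemma~\ref{lem:adm}.

With probability at least $1-1/T$, the first $T$ sampled indices are distinct. On this event, consider the model run in which the sample gradient in $x$ is $-\sigma$ in the sampled coordinate and zero elsewhere. Whatever the mask, the perturbation leaves that coordinate nonpositive, and the update moves it to $\sigma\eta_t$. Both points queried at step $t$ thus have $x\in\mathcal P_t$.

Lemma~\ref{lem:clock} holds with $B_t/\delta^2$ replaced by $1$. At the points queried up to $T_2$ it gives $H_t=\Lambda(y)+o(1)$, and we also have $\sigma\bar x=o(1)$. As in Proposition~\ref{prop:lower}, $F$ has zero gradient and $\Theta$ is the identity at these points. The actual run therefore equals the model run, and $|\partial_yf(w_t)|\ge c$ for $T_1\le t<T_2$. Hence
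\[
R_T\ge(1-\theta-o(1))\,\frac A4\,\frac{\log T}{\sqrt T}.
\]
Rescaling as before and letting $\theta\to0$ finishes the proof.\qed

\section{Limitation}

The results are asymptotic in $T$, and the hard problems depend on $T$ and have growing dimension. For $\varrho>0$, the matching lower bound uses samples that are independent but not identically distributed. Theorem~\ref{thm:upper} still holds for identically distributed samples, but we do not know whether it is sharp there. For fresh masks with $0<p<1$, a gap of at most $\frac34p(1-p)L^2\varrho^2$ remains. For the dynamic masks of~\cite{ssam} (SSAM-D), we obtain the exact constant when $\varrho=0$, and otherwise only the interval $[A/4,K(L\varrho)]$. All results concern optimization, and none concerns generalization.

\end{document}
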